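# Minimax Coverage Error over Nuisance Penalties and Priors in Semiparametric Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nuisance function with $k$ derivatives, the best error bound that Cheng and Kosorok obtain for the penalized profile sampler is $\epsilon_n=n^{-(2k-1)/(4k+2)}$. We show that in semiparametric logistic regression with a nonzero slope, regularizing the nuisance function differently cannot lower this order. Fix a smooth prior for the slope, and remove the nuisance function by maximizing against any penalty or integrating against any prior. The data may select the penalty or prior from a list of length $\exp(cn^{1/(2k+1)})$. One-sided credible bounds then have coverage error of order at least $\epsilon_n$ at some law with a smooth nuisance function and discrete covariates. When the nonparametric covariate is uniform on $[0,1]$, the same holds for penalties and priors supported by a Sobolev ball, and for priors supported by a small ball in the supremum norm. We prove a matching uniform upper bound for the original sampler. If the model has an observed offset, $\epsilon_n$ is also a worst-case lower bound on the total variation error in the Bernstein–von Mises approximation, for every data-independent joint prior on the slope and the nuisance function.

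## 1. Introduction

Let $\ell_n(\theta,\eta)$ be the log-likelihood of $n$ observations in a model with a real parameter of interest $\theta$ and a nuisance function $\eta$. Two standard ways of removing $\eta$ are

$$
L_n(\theta)=\sup_\eta\{\ell_n(\theta,\eta)-\mathrm{pen}(\eta)\}
\qquad\text{and}\qquad
L_n(\theta)=\log\int e^{\ell_n(\theta,\eta)}\,d\Pi(\eta). \tag{1}
$$

In either case, inference uses the distribution with density proportional to $\rho(\theta)e^{L_n(\theta)}$, where $\rho$ is a prior density. The second choice gives the marginal posterior. The first gives the profile sampler [11] when there is no penalty. It gives the penalized profile sampler of Cheng and Kosorok [7] when

$$
\mathrm{pen}(\eta)=n\lambda_n^2J^2(\eta),\qquad J^2(\eta)=\int_0^1(\eta^{(k)})^2 . \tag{2}
$$

Theorems 4–6 of [7] show that this sampler agrees with efficient normal inference up to an error $O_P(n^{1/2}\lambda_n^2)$. The smallest order of smoothing parameter allowed there is $\lambda_n=n^{-k/(2k+1)}$, for which the error is

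$$
\epsilon_n=n^{-(2k-1)/(4k+2)}.
$$

For cubic splines this is $n^{-3/10}$, well short of the parametric order $n^{-1/2}$. Section 7 of [7] asks how the smoothing parameter should be selected, and how the method compares at higher order with a fully Bayesian analysis. Yang, Cheng and Dunson [22] later bounded the error of the marginal posterior by $\sqrt n$ times the squared contraction rate of $\eta$, up to logarithms. At the minimax contraction rate this is again $\epsilon_n$.

These results, like those of [8], are upper bounds. They leave open whether undersmoothing, a nonconvex penalty or a hierarchical prior could do better. We answer this question for semiparametric logistic regression, the second example of [7], when the true slope is nonzero. Our conclusions are as follows.

1. *Lower bound.* For a fixed smooth $\rho$, every penalty and every prior in (1) has worst-case one-sided coverage error of order at least $\epsilon_n$. This remains true if the data choose among $\exp(cn^{1/(2k+1)})$ penalties and priors. The unrestricted statement uses discrete covariates. For a uniform covariate we need a condition on the support of the penalty or prior.
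2. *Attainment.* The penalty (2) with $\lambda_n=n^{-k/(2k+1)}$ has coverage error $O(\epsilon_n)$, uniformly over the same class of laws. So $\epsilon_n$ is the exact minimax order for the methods (1).
3. *Joint priors.* If an observed offset is allowed, no data-independent joint prior for $(\theta,\eta)$ achieves a Bernstein–von Mises error $o(\epsilon_n)$ in total variation uniformly.

The mechanism is a choice of covariate law under which every error in $\eta$, of either sign, increases the expected score for $\theta$. Smoothing bias and overfitting then push in the same direction and cannot offset each other. The main work is to show that no penalty or prior can cancel this drift by exploiting the sampling noise in the covariates.

Several earlier results are related. Particular smoothers and priors are known to bias $\theta$ [6, 16], and so does maximization over many stratum effects [4, 14]. Arellano and Bonhomme [1] show that smooth bias-reducing priors for individual effects in panels must in general depend on the data.

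The closest results that cover arbitrary priors are those of Robins and Ritov [18] and Ritov, Bickel, Gamst and Kleijn [17], which concern first order failure under low smoothness. From them we take the idea of tying the covariate law to the nuisance function. The same random bumps are also placed in both in [19]. Second order minimax bounds for estimation risk appear in [9], and minimax coverage error within a family of procedures is studied for local polynomials in [5]. We know of no earlier second order lower bound that holds for all penalties or all priors.

Section 2 introduces the model and the unfavorable laws. Section 3 fixes notation and assumptions, and Section 4 contains the preliminary results. The main results are in Section 5, and Section 6 treats two variants of the model. Section 7 lists open problems. All proofs are in Section 8.

## 2. Example

### 2.1 Semiparametric logistic regression

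We observe $n$ independent copies of $X=(Y,W,Z)$, with $Y\in\{0,1\}$, $|W|\le1$, $Z\in[0,1]$ and

$$
P(Y=1\mid W,Z)=F(\theta W+\eta(Z)),\qquad F(u)=\frac{e^u}{1+e^u}.
$$

The law of $(W,Z)$ is unspecified and factors out of the likelihood, so

$$
\ell_n(\theta,\eta)=\sum_{i=1}^n\Big[Y_i\{\theta W_i+\eta(Z_i)\}-\log\big(1+e^{\theta W_i+\eta(Z_i)}\big)\Big].
$$

Let $(\theta_0,\eta_0)$ be the true value, $U=\theta_0W+\eta_0(Z)$ and $\dot F=F(1-F)$. The least favorable direction, efficient score and efficient information are

$$
h_0(z)=\frac{E[W\dot F(U)\mid Z=z]}{E[\dot F(U)\mid Z=z]},\qquad
\tilde\ell_0=\{W-h_0(Z)\}\{Y-F(U)\},\qquad \tilde I_0=E\tilde\ell_0^2 .
$$

### 2.2 Balanced laws

We call a law in this model *balanced* if $W\in\{-1,1\}$ and

$$
P(W=w\mid Z=z)=\frac{\omega(z)}{\dot F(\theta_0w+\eta_0(z))}, \tag{3}
$$

where $\omega(z)$ is the normalizing constant. A balanced law is determined by $\theta_0$, $\eta_0$ and the law of $Z$.

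By the usual criteria these laws are benign. The probabilities (3) are as smooth as $\eta_0$, and $h_0=0$, so not knowing $\eta_0$ costs no information. If $\|\eta_0\|_\infty\le1$, then $\dot F(|\theta_0|+1)\le\tilde I_0\le1/4$.

## 3. Preliminaries

### 3.1 Elimination rules

The parameter $\eta$ ranges over the real Borel functions. A *rule* is a functional of one of the forms

$$
\Lambda f=\sup_\eta\{f(\eta)-\mathrm{pen}(\eta)\},\qquad \Lambda f=\log\int e^{f(\eta)}d\Pi(\eta).
$$

Here $\mathrm{pen}$ is any $[0,\infty]$-valued function that is not identically infinite, and $\Pi$ is the law of any jointly measurable random function. A rule may depend on $n$, but not on $\theta$ or the data. Sieves, nonconvex penalties and hierarchical priors all define rules. Suprema are assumed measurable where this matters.

The rule is *supported by* $\mathcal H$ if $\mathrm{pen}=\infty$ off $\mathcal H$, or if $\Pi(\mathcal H)=1$. Write $\Lambda^A$ for the supremum or integral restricted to $A$, without renormalization. The functionals $\Lambda$ and $\Lambda^A$ are monotone and convex, and they commute with the addition of constants. For a partition $A_1,\dots,A_N$ of the support,

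$$
\max_l\Lambda^{A_l}f\le\Lambda f\le\max_l\Lambda^{A_l}f+\log N. \tag{4}
$$

A rule defines $L_n(\theta)=\Lambda\ell_n(\theta,\cdot)$, which is finite and continuous. It also defines the distribution $\tilde P$ with density proportional to $\rho e^{L_n}$. We write $\tau_{n\alpha}$ for the $\alpha$-quantile of $\tilde P$.

### 3.2 Notation

Fix an integer $k\ge1$, and let $\mathcal H_k$ be the Sobolev space on which $J$ is finite. Put

$$
K_n=n^{1/(2k+1)},\qquad \epsilon_n=\frac{K_n}{\sqrt n},\qquad r_n=\frac{(K_n/n)^{1/2}}{\log n},
$$

$$
S_n=\sum_{i=1}^n\tilde\ell_0(X_i),\qquad \Delta_n=\frac{S_n}{(n\tilde I_0)^{1/2}},\qquad \ell_n^0=\ell_n(\theta_0,\cdot).
$$

Let $\mathcal N_n$ be the normal law with mean $\theta_0+S_n/(n\tilde I_0)$ and variance $1/(n\tilde I_0)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$.

The constants $c,C$ may change from line to line. Neither they nor the meaning of "large $n$" depend on the rule or on the true law.

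### 3.3 Main assumptions

**A1.** The true value $\theta_0$ is positive and interior to a compact interval $\Theta$. The fixed prior density $\rho$ on $\Theta$ is positive and continuously differentiable near $\theta_0$.

**A2.** The true law belongs to the class $\mathcal P$ of laws with slope $\theta_0$ such that $\|\eta_0\|_\infty$, $J(\eta_0)$, $\|h_0\|_\infty$ and $J(h_0)$ are at most one, $\tilde I_0\ge\iota$, and $Eq^2(Z)\ge\iota\|q\|_\infty^2$ for all polynomials $q$ of degree less than $k$.

Negative $\theta_0$ is handled by changing the sign of $W$. Assumption A2 is a uniform version of the conditions in Sections 2.2 and 6.2 of [7], which also allow discrete $Z$. We fix $\iota>0$ small enough, depending on $k$ and $\theta_0$, that the laws constructed below belong to $\mathcal P$.

The lower bound has three cases.

- **(a)** The rules are arbitrary, and $Z$ is uniform on an equally spaced grid of order $K_n$ points.
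- **(b)** The rules are supported by $\{\|\eta\|_\infty+J(\eta)\le M\}$ for an arbitrary fixed $M$, and $Z$ is uniform on $[0,1]$. Constants may depend on $M$.
- **(c)** The rules are priors supported by $\{\|\eta\|_\infty\le\beta\}$, and $Z$ is uniform on $[0,1]$. Here $\beta>0$ is a small constant depending only on $\theta_0$. No smoothness or entropy condition is imposed on the priors.

## 4. The Excess Score

In this section the true law is balanced, with $\|\eta_0\|_\infty\le1$. Write $\delta=\eta-\eta_0$. Using $\eta$ in place of $\eta_0$ changes the score for $\theta$ at $\theta_0$ by

$$
g_\eta(W,Z)=W\{F(U)-F(U+\delta(Z))\}.
$$

Let $E_n$ be the event on which both $|S_n|$ and $|\sum_i\dot F(U_i)-n\tilde I_0|$ are at most $\sqrt n\log n$. By Hoeffding's inequality, $P(E_n)\ge1-1/n$ for large $n$.

**Lemma 1.** *There is $\gamma\in(0,1)$, depending only on $\theta_0$, such that for every $\eta$,*

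$$
E[g_\eta\mid Z]\ge3\gamma\{\delta^2(Z)\wedge1\}. \tag{5}
$$

*Define*

$$
\tilde g_\eta=g_\eta-\gamma\{\delta^2(Z)\wedge1\},\qquad T_n(\eta)=\sum_{i=1}^n\tilde g_\eta(W_i,Z_i)-\log^2n,
$$

*and $C_0=2+1/(4\gamma)$. On $E_n$, for all $\eta$ and all real $t$,*

$$
\partial_\theta\ell_n(\theta_0+t,\eta)\ge S_n-n\tilde I_0t-C_0nt^2+T_n(\eta). \tag{6}
$$

By (6), moving $\theta$ tilts the likelihood of $\eta$ in the direction $T_n$. The tilts that matter for inference have size $n^{-1/2}$, but convexity lets us control them through a single tilt of fixed size.

Put $s_0=\dot F(\theta_0+1)/(4C_0)$. For constants $s\in(0,s_0]$ and $c_1>0$, and a rule supported by $\mathcal H$, consider the condition

$$
\inf_{\mathcal H}T_n\ge-\frac{n\tilde I_0s}{4},\qquad
\Lambda(\ell_n^0-sT_n)\le\Lambda\ell_n^0-c_1sK_n. \tag{7}
$$

**Lemma 2.** *For large $n$, on $E_n$, every rule that satisfies (7) also satisfies*

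$$
\frac{L_n(\theta_0+t)-L_n(\theta_0)}{t}\ge S_n+\frac{c_1K_n}{2}-\frac{n\tilde I_0t}{2},\qquad0<|t|\le r_n, \tag{8}
$$

*and $\tilde P(\theta\le\theta_0)\le\Phi(-\Delta_n-c_1\epsilon_n/2)+1/n$.*

The next result is the core of the paper.

**Proposition 1.** *In each of the cases (a)–(c) there are constants $s\in(0,s_0]$ and $c_1>0$, and for large $n$ a balanced law $P_\sigma$ indexed by a random vector $\sigma$, with the following property. For any list of at most $e^{c_1K_n}$ rules allowed in that case, with probability at least $1-1/n$ over $\sigma$ and a sample from $P_\sigma$, we have $P_\sigma\in\mathcal P$ and (7) holds for every rule in the list.*

**Remark 1.** Inequality (5) and the minimax bound for estimating $\eta$ do not by themselves give (7). The fluctuations of $T_n$ over the relevant functions $\eta$ have the same order $K_n$ as its mean. The proof must show that a rule cannot locate the functions at which these fluctuations are negative.

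## 5. Main Results and Implications

Assumption A1 holds throughout, and $\alpha\in(0,1)$ is fixed.

**Theorem 1.** *In each of the cases (a)–(c) there is $c>0$ such that the following holds for large $n$. For any list of at most $e^{cK_n}$ rules allowed in that case, there is a balanced $P\in\mathcal P$, with the stated law of $Z$, such that with probability at least $1-2/n$,*

$$
\tilde P(\theta\le\theta_0)\le\Phi(-\Delta_n-c\epsilon_n)+\frac1n\quad\text{for every rule in the list.} \tag{9}
$$

*Consequently, however the data are used to select a rule from the list,*

$$
P(\theta_0<\tau_{n\alpha})\ge\Phi(z_\alpha+c\epsilon_n)-Cn^{-1/2}\ge\alpha+c_\alpha\epsilon_n, \tag{10}
$$

*where $c_\alpha>0$.*

**Remark 2.** Thus the credible set $[\tau_{n\alpha},\infty)$ undercovers. Also, $\mathcal N_n(\theta\le\theta_0)=\Phi(-\Delta_n)$. So (9) shows that the Kolmogorov distance from $\tilde P$ to $\mathcal N_n$ is at least of order $\epsilon_n$ in probability. Theorems 4 and 5 of [7] together bound this same distance from above.

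**Remark 3.** The list may contain a fine grid of smoothing parameters, inside or outside the range allowed in [7], for each of many penalties and priors. Selection from it by cross-validation or marginal likelihood is covered.

The statements in [7] are bounds in probability at a fixed law. To match (10) we need a uniform bound on the coverage probability itself.

**Theorem 2.** *Use the penalty (2) on $\mathcal H_k$ with $\lambda_n=n^{-k/(2k+1)}$. For large $n$ and every $P\in\mathcal P$, with probability at least $1-1/n$,*

$$
\Phi(-\Delta_n-C\epsilon_n)-\frac1n\le\tilde P(\theta\le\theta_0)\le\Phi(-\Delta_n+C\epsilon_n)+\frac1n .
$$

*The same holds if the penalty is made infinite off the ball in case (b), provided $M$ is large enough.*

**Corollary 1.** *With the infimum taken over all penalties and all priors on $\eta$,*

$$
\inf_\Lambda\ \sup_{P\in\mathcal P}\big|P(\theta_0\le\tau_{n\alpha})-\alpha\big|\asymp n^{-(2k-1)/(4k+2)} .
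$$

*The penalized profile sampler of Theorem 2 attains this order.*

The law in Theorem 1 changes with $n$. It can be held fixed at the cost of an arbitrarily slowly decreasing factor.

**Corollary 2.** *For each $n$, let the data select a rule from a list of $\exp(o(K_n))$ arbitrary rules. For every sequence $b_n\to0$ there is a fixed balanced $P\in\mathcal P$, with $Z$ countably supported, such that $P(\theta_0<\tau_{n\alpha})\ge\alpha+b_n\epsilon_n$ for infinitely many $n$.*

**Remark 4.** The bound is a limitation of the methods (1), and other methods can escape it. In case (a), conditioning on the covariates and on the total of $Y$ at each value of $Z$ removes $\eta$ exactly. The classical randomized conditional test for a common odds ratio then gives confidence bounds with no coverage error at the laws used in that case.

## 6. Example (Continued)

### 6.1 An observed offset and joint priors

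So far the prior for $\eta$ has been independent of $\theta$, and $\rho$ has been fixed. Both restrictions can be dropped in the model

$$
P(Y=1\mid W,Z,O)=F(O+\theta W+\eta(Z)), \tag{11}
$$

where $O$ is observed. This is the partly linear current status model, with logistic rather than normal errors and examination time $-O$. The definitions of $h_0$, $\tilde\ell_0$ and $\mathcal N_n$ carry over with $U=O+\theta_0W+\eta_0(Z)$.

**Theorem 3.** *There is $c>0$ such that the following holds for large $n$. Let $\rho_n(d\theta)\Pi_{n,\theta}(d\eta)$ be any joint prior that does not depend on the data, and let $\tilde P$ be its marginal posterior for $\theta$ in model (11). Then there is a law satisfying the bounds in A2, with $|O|\le2\theta_0$, $h_0=0$ and $Z$ uniform on a finite grid, such that*

$$
P\Big(\sup_A|\tilde P(A)-\mathcal N_n(A)|\ge c\epsilon_n\Big)\ge\frac13 .
$$

In this model, therefore, no joint prior improves uniformly on the power of $n$ found in [22]. Priors built from an estimated least favorable direction or propensity score, as in [15, 22], are not covered.

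### 6.2 A multivariate covariate

The proof of case (c) works in any dimension. In higher dimensions the effect can be of first order.

**Corollary 3.** *Let $k<d/2$. Let $\mathcal B$ be the class of balanced laws with $Z$ uniform on $[0,1]^d$ and all partial derivatives of $\eta_0$ of orders $0,\dots,k$ bounded by one. Suppose that, under the priors $\rho\times\Pi_n$, the expected posterior probability of $\{\|\eta-\eta_0\|_\infty>\beta/2\}$ tends to zero uniformly over $\mathcal B$. Then $\inf_{P\in\mathcal B}P(\tau_{n\alpha}\le\theta_0)\to0$.*

## 7. Future Work

We do not know how far the support conditions in cases (b) and (c) can be weakened when $Z$ is uniform. Inequality (5) uses the logistic link, so the current status model with normal errors needs a separate argument.

Our second order coverage bounds are one-sided. In an equal-tailed interval the two leading errors can cancel, and we have not determined the minimax order for that problem.

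## 8. Appendix

We use the following standard tools, together with the inequalities of Hoeffding, Bernstein and Berry–Esseen. "With high probability" means with probability $1-O(n^{-2})$.

**T1.** Let $K\ge n^a$ for some $a>0$. A sum of $K$ independent variables, whose moments of each order are uniformly bounded, is within $K^{3/4}$ of its mean with high probability. This follows from the Marcinkiewicz–Zygmund and Markov inequalities.

**T2** [3]. Let $G$ be a Gaussian element of a separable Hilbert space whose covariance operator has norm at most $v$. If $\phi$ is $R$-Lipschitz, then $P(|\phi(G)-E\phi(G)|>x)\le2e^{-x^2/(2vR^2)}$.

**T3** [10]. Let a martingale start at zero, with increments bounded by $B$ and total conditional variance at most $V$. Its final value exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2V+2Bx)}$.

**T4** [20]. Let $e_1,\dots,e_n$ be independent and centered, with $|e_i|\le1$. If $H$ is symmetric with eigenvalues in $[0,1]$ and trace at most $R$, then $P(e^THe>2R)\le2e^{-cR}$.

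**T5** [13]. The empirical distribution function $G_N$ of $N$ independent draws from $G$ satisfies $P(\sqrt N\|G_N-G\|_\infty>x)\le2e^{-2x^2}$.

**T6** [2, Section 8]. If laws on a separable Hilbert space converge weakly and have bounded fourth moments, they can be coupled to the limit with mean squared distance tending to zero.

**Proof of Lemma 1.** Put $u_\pm=\pm\theta_0+\eta_0(z)$ and

$$
\psi_\pm=\frac{F(u_\pm+\delta)-F(u_\pm)}{\dot F(u_\pm)}=\frac{e^\delta-1}{1+F(u_\pm)(e^\delta-1)} .
$$

For $\delta\ne0$ we have $1/\psi_+-1/\psi_-=F(u_+)-F(u_-)$. Hence, by (3),

$$
E[g_\eta\mid Z=z]=\omega(z)(\psi_--\psi_+)=\omega(z)\{F(u_+)-F(u_-)\}\psi_+\psi_- .
$$

Both $\psi_+$ and $\psi_-$ have the sign of $\delta$, and $|\psi_\pm|\ge1-e^{-|\delta|}$. The other factors are bounded below because $\theta_0>0$ and $|\eta_0|\le1$. This proves (5).

Next,

$$
\partial_\theta\ell_n(\theta_0+t,\eta)=S_n+\sum_ig_\eta(W_i,Z_i)-\sum_iW_i\{F(U_i+\delta(Z_i)+tW_i)-F(U_i+\delta(Z_i))\}.
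$$

The $i$th term of the last sum differs from $t\dot F(U_i)$ by at most

$$
|t|\{|\delta(Z_i)|\wedge1\}+t^2\le\gamma\{\delta^2(Z_i)\wedge1\}+\{1+1/(4\gamma)\}t^2.
$$

On $E_n$, replacing $t\sum_i\dot F(U_i)$ by $n\tilde I_0t$ costs at most $|t|\sqrt n\log n\le nt^2+\log^2n$. This gives (6). $\square$

The following integration lemma is used for both the lower and the upper bound.

**Lemma 3.** *Let $L$ be continuous, $I\in[\iota,1]$ and $|B|\le C(\sqrt n\log n+K_n)$. Suppose that*

$$
\frac{L(\theta_0+t)-L(\theta_0)}t\ge B-\frac{nIt}2\quad(0<|t|\le r_n),\qquad
L(\theta_0+t)-L(\theta_0)\le-\frac{nIr_n^2}4\quad(t\le-r_n).
$$

*Let $C_\rho$ be a Lipschitz constant of $\log\rho$ near $\theta_0$. For large $n$, the law with density proportional to $\rho e^L$ gives $\{\theta\le\theta_0\}$ mass at most $\Phi(-(B-C_\rho)/\sqrt{nI})+1/n$.*

*Proof.* Normalize $\rho e^L$ to equal one at $\theta_0$, and put $q(t)=(B-C_\rho)t-nIt^2/2$. At $\theta_0+t$, the normalized function is at least $e^{q(t)}$ for $t\in[0,r_n]$ and at most $e^{q(t)}$ for $t\in[-r_n,0]$.

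Let $A_+$ and $A_-$ be the integrals of $e^q$ over the positive and negative half-lines. Since $|B|+C_\rho=o(nr_n)$, we have $q(t)\le-nIt^2/4$ for $t\ge r_n$. So the mass to the right of $\theta_0$ is at least $A_+-e_n$, and the mass to the left is at most $A_-+e_n$, where $e_n=Ce^{-nIr_n^2/4}$.

The required probability is therefore at most $(A_-+e_n)/(A_-+A_+)$. The ratio $A_-/(A_-+A_+)$ is the stated normal probability. Finally, $A_-+A_+\ge n^{-1/2}$ and $nr_n^2=K_n/\log^2n$, so the remainder is at most $1/n$. $\square$

**Proof of Lemma 2.** The function $\Gamma(t)=\Lambda(\ell_n^0+tT_n)-\Lambda\ell_n^0$ is finite and convex, with $\Gamma(0)=0$. By (7), $\Gamma(t)/t\ge c_1K_n$ for all nonzero $t\ge-s$. Integrate (6) from $0$ to $t$ and apply $\Lambda$. For either sign of $t$, this gives

$$
\frac{L_n(\theta_0+t)-L_n(\theta_0)}t\ge S_n+c_1K_n-\frac{n\tilde I_0t}2-\frac{C_0nt^2}3,\qquad0<|t|\le s. \tag{12}
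$$

As $nr_n^2=o(K_n)$, (8) follows.

For $-s\le t\le-r_n$, use $C_0s\le\tilde I_0/4$ and $|S_n|\le n\tilde I_0r_n/6$ in (12). We obtain $L_n(\theta_0+t)-L_n(\theta_0)\le-n\tilde I_0t^2/4$.

By (6) and (7), $\partial_\theta\ell_n(\theta_0-s,\eta)\ge S_n+n\tilde I_0s/2>0$ for all $\eta\in\mathcal H$. Since $\ell_n$ is concave in $\theta$, it follows that $L_n(\theta)\le L_n(\theta_0-s)$ for $\theta\le\theta_0-s$.

Now apply Lemma 3 with $B=S_n+c_1K_n/2$, and use $\tilde I_0\le1/4$. $\square$

**Proof of Proposition 1, cases (a) and (b).** For use in Corollary 2, we prove case (a) in a slightly more general setting. Let $Q\subset[0,1]$ be an interval and let $p,b\in(0,1]$. Let $P_*$ be a balanced law under which $Z$ takes finitely many values, all outside $Q$. Assume that its nuisance function $\eta_*$ vanishes on $Q$ and is bounded by one. Constants may depend on these objects. For the proposition itself, $Q=[0,1]$, $p=b=1$, $\eta_*=0$, and $P_*$ is absent.

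*Step 1: construction.* Define a measure $\mu$ and a Hilbert space $\mathbb H$ of functions on its support as follows, writing $\|\cdot\|_2$ for the $L_2(\mu)$ norm.

- In case (a), $\mu$ is the unit mass at $1/2$ and $\mathbb H=\mathbb R$.
- In case (b), $\mu$ is Lebesgue measure on $[0,1]$ and $\mathbb H=\mathcal H_k$, with $\|f\|_{\mathbb H}^2=\|f\|_2^2+J^2(f)$.

Let $\|f\|_V$ be the supremum norm plus the total variation, both taken over the support of $\mu$. This norm is submultiplicative, and $\|f\|_V\le C\|f\|_{\mathbb H}$. For tuples, squared Hilbert norms and dual pairings are summed over the coordinates.

Divide $Q$ into $K=\lceil c_0K_n\rceil$ equal cells, and put $m=pn/K$. Note that $K/m\to0$. Fix a smooth $\varphi$ with compact support in $(0,1)$ and $\|\varphi\|_2=1$, and let $\varphi_j$ be its copy on cell $j$. With independent standard normal $\sigma_j$, set

$$
\eta_0=\eta_\sigma=\eta_*+m^{-1/2}\sum_{j=1}^K\sigma_j\varphi_j .
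$$

Let $P_\sigma$ be the balanced law with this nuisance function and the following law of $Z$. With probability $1-p$, draw $Z$ as under $P_*$. Otherwise, choose a cell uniformly and draw the relative position $\tilde Z$ within it from $\mu$.

With high probability $\sum_j\sigma_j^2\le2K$. On this event, $\|\eta_\sigma-\eta_*\|_\infty=o(1)$ and

$$
J^2(\eta_\sigma-\eta_*)\le\frac{2K^{2k+1}J^2(\varphi)}{pn|Q|^{2k-1}}\le b^2,
$$

provided $c_0$ is small. In the setting of the proposition this gives $P_\sigma\in\mathcal P$.

For any $\eta$, let $v_j$ be $\sqrt m\,\eta$ on cell $j$, viewed as a function of relative position. Put $u_j=v_j-\sigma_j\varphi$. For $\eta$ in the supporting set,

$$
\|u\|_{\mathbb H}^2\le\|u\|_2^2+CK,\qquad\big|\,\|v\|_{\mathbb H}-\|u\|_{\mathbb H}\big|\le C\sqrt K. \tag{13}
$$

In case (b), the first bound holds because $\sum_jJ^2(u_j)=nK^{-2k}J^2(\delta)\le CK$.

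*Step 2: localization.* Suppose an atom of $P_*$ receives $N$ observations. By (5) and Hoeffding's inequality for the number of them with $W=1$, their contribution to $T_n$ is at least

$$
2\gamma N(\delta^2\wedge1)-C\sqrt N\log n\,(|\delta|\wedge1)\ge-C\log^2n .
$$

This holds for all $\eta$ at once, with high probability. Also with high probability, all cell counts satisfy $|N_j/m-1|\le m^{-1/3}$.

From now on we condition on such counts and on the observations outside $Q$. These are independent of $\sigma$. The cells, each with its $\sigma_j$ and its observations, are then independent.

Let $E_j$ denote expectation under $P_\sigma$ given that $Z$ is in cell $j$, and let $\sum_{i\in j}$ run over the observations in that cell. Put

$$
\Xi_j=m^{-1/2}\max_w\sup_y\Big|\sum_{i\in j}1\{W_i=w,\tilde Z_i\le y\}-N_jE_j1\{W=w,\tilde Z\le y\}\Big| .
$$

By T5 and T1, $\sum_j\Xi_j^2\le CK$ with high probability. In particular, $\max_j\Xi_j=o(\sqrt m)$. Integration by parts gives

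$$
\Big|\sum_{i\in j}f(W_i,\tilde Z_i)-N_jE_jf\Big|\le\sqrt m\,\Xi_j\sum_{w=\pm1}\|f(w,\cdot)\|_V . \tag{14}
$$

In case (b), $|\delta|\le M+1$, so (5) gives $N_jE_j\tilde g_\eta\ge c\|u_j\|_2^2$. Also, $\|\tilde g_\eta(w,\cdot)\|_V\le Cm^{-1/2}\|u_j\|_{\mathbb H}$ on cell $j$. By (13), (14) and the Cauchy–Schwarz inequality,

$$
T_n(\eta)\ge c\|u\|_2^2-C\sqrt K\|u\|_{\mathbb H}-C\log^2n\ge c'\|u\|_{\mathbb H}^2-CK .
$$

In case (a), $|\tilde g_\eta|\le C(|\delta|\wedge1)$, so the same argument applies with each $u_j$ truncated at $\pm\sqrt m$. In both cases, therefore,

$$
T_n(\eta)\ge c\min(\|u\|_{\mathbb H}^2,m)-CK.
$$

This proves the first part of (7), for any fixed $s$. Since $m/K\to\infty$, it also yields a constant $B$ such that

$$
T_n\ge K\quad\text{off}\quad\mathcal A=\{\eta:\|v\|_{\mathbb H}^2\le BK\}. \tag{15}
$$

Here and below, $\eta$ is restricted to the supporting set. The set $\mathcal A$ depends neither on $\sigma$ nor on the data.

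*Step 3: expansion on $\mathcal A$.* Put $\nu=\dot F(\theta_0)=\dot F(-\theta_0)$. Define elements of the dual space $\mathbb H^*$ by

$$
x_j(f)=\frac1{\sqrt m}\sum_{i\in j}\{Y_i-F(\theta_0W_i)\}f(\tilde Z_i),\qquad
\xi_j(f)=\frac\nu{\sqrt m}\sum_{i\in j}\{W_if(\tilde Z_i)-E_j[Wf(\tilde Z)]\}.
$$

For $\eta\in\mathcal A$, both $\eta$ and $\eta_0$ have $V$-norm $O(\sqrt{K/m})=o(1)$ on every cell. By (14),

$$
\sum_{i\in j}\eta^2(Z_i)=\|v_j\|_2^2+o(1)\|v_j\|_{\mathbb H}^2.
$$

A Taylor expansion around $\eta=0$ on $Q$ now gives

$$
\ell_n^0(\eta)=\text{const}+\ell_*(\eta)+\langle x,v\rangle-\frac\nu2\|v\|_2^2+o(K). \tag{16}
$$

Here $\ell_*$ is the exact contribution of the observations outside $Q$, and the constant does not involve $\eta$.

Similarly,

$$
\tilde g_\eta+\nu W\delta=\delta\Big[W\int_0^1\{\nu-\dot F(\theta_0W+\eta_0+t\delta)\}\,dt-\gamma\delta\Big]
$$

has $V$-norm $o(1)m^{-1/2}\|u_j\|_{\mathbb H}$ on cell $j$. Apply (14) to this function, and use $N_jE_j\tilde g_\eta\ge\gamma\|u_j\|_2^2$. We get

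$$
T_n(\eta)\ge\gamma\|u\|_2^2-\langle\xi,u\rangle-o(K). \tag{17}
$$

The remainders in (16) and (17) are uniform over $\mathcal A$.

*Step 4: Gaussian coupling.* Let $\varphi^*(f)=\int\varphi f\,d\mu$. We claim that $(x_j,\xi_j,\sigma_j)$ converges weakly in $\mathbb H^*\times\mathbb H^*\times\mathbb R$ to

$$
(\bar x_j,\bar\xi_j,\bar\sigma_j)=(\sqrt\nu\,G_j+\nu\bar\sigma_j\varphi^*,\ \nu G_j',\ \bar\sigma_j).
$$

Here $G_j$, $G_j'$ and $\bar\sigma_j$ are independent, $\bar\sigma_j$ is standard normal, and $G_j,G_j'$ are centered Gaussian with $\operatorname{Var}G_j(f)=\operatorname{Var}G_j'(f)=\|f\|_2^2$.

To see this, condition on $\sigma_j$. The means and covariances converge to those of the stated limit given $\bar\sigma_j=\sigma_j$, so the Lindeberg theorem gives finite-dimensional convergence. Before centering and scaling, the summands are bounded multiples of evaluation functionals, which form a compact subset of $\mathbb H^*$. The variance outside a suitable finite-dimensional subspace is therefore uniformly small, which gives tightness. Integrating over $\sigma_j$ proves the claim.

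The convergence holds along every sequence with $N_j/m\to1$, so it is uniform over the permitted counts. Moments of all orders are bounded, because the summands are bounded and the conditional mean of $x_j$ has norm at most $C|\sigma_j|$.

Use T6 independently in each cell, and then T1. With high probability, the total squared distance between the triples and their Gaussian counterparts is $o(K)$. On $\mathcal A$, all vectors in (16) and (17) have norm $O(\sqrt K)$. So both displays remain valid with $x,\xi,\sigma$ replaced by $\bar x,\bar\xi,\bar\sigma$.

*Step 5: separating the noise that is independent of $\bar x$.* Put

$$
e_j=\bar\sigma_j-\frac{\bar x_j(\varphi)}{1+\nu},\qquad a_j=\frac{\bar x_j(\varphi)}{1+\nu}\,\varphi,\qquad\zeta_j=\bar\xi_j+2\gamma e_j\varphi^* .
$$

We have $\operatorname{Cov}(\bar\sigma_j,\bar x_j(f))=\nu\varphi^*(f)$ and $\operatorname{Cov}(\bar x_j(\varphi),\bar x_j(f))=\nu(1+\nu)\varphi^*(f)$. Hence $e_j$, $\bar x_j$ and $\bar\xi_j$ are independent, and $Ee_j^2=1/(1+\nu)\ge4/5$.

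Substitute $u_j=v_j-a_j-e_j\varphi$ in (17), and drop the nonnegative term $\gamma\|v-a\|_2^2$. This leaves

$$
T_n(\eta)\ge\gamma\sum_je_j^2-\langle\zeta,v\rangle+\sum_j\zeta_j(a_j)+\sum_je_j\bar\xi_j(\varphi)-o(K).
$$

The last two sums have independent centered terms. By T1, with high probability,

$$
T_n(\eta)\ge\frac{\gamma K}2-\langle\zeta,v\rangle\qquad\text{for all }\eta\in\mathcal A. \tag{18}
$$

The vector $\zeta$ is independent of $\bar x$. None of the events used so far depends on the rule.

*Step 6: the rule.* If $\Lambda^{\mathcal A}\ell_n^0=-\infty$, then (15) already gives (7). Otherwise define, for $y\in(\mathbb H^*)^K$,

$$
\phi(y)=\Lambda^{\mathcal A}\Big(\ell_*(\eta)+\langle y,v\rangle-\frac\nu2\|v\|_2^2\Big).
$$

Under our conditioning, $\phi$ is nonrandom. Whatever the rule, it is convex and $\sqrt{BK}$-Lipschitz.

With $C_1=(\nu^2+4\gamma^2)/\nu$, we have $\operatorname{Var}\zeta_j(f)\le C_1\operatorname{Var}\bar x_j(f)$ for all $f$. We can therefore add an independent centered Gaussian vector to $\bar x+s\zeta$ and obtain the law of $(1+C_1s^2)^{1/2}\bar x$. By Jensen's inequality,

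$$
E\phi(\bar x+s\zeta)\le E\phi\big((1+C_1s^2)^{1/2}\bar x\big)\le E\phi(\bar x)+C_1s^2\sqrt{BK}\,E\|\bar x\|\le E\phi(\bar x)+C_2s^2K .
$$

The cost of the noise is thus quadratic in $s$, while the gain from (18) is linear. Fix $s\le s_0$ with $C_2s\le\gamma/10$.

By T2, each of $\phi(\bar x+s\zeta)$ and $\phi(\bar x)$ is within $\gamma sK/20$ of its mean, except with probability at most $4e^{-cK}$. Then (16) and (18) give

$$
\Lambda^{\mathcal A}(\ell_n^0-sT_n)-\Lambda^{\mathcal A}\ell_n^0\le\phi(\bar x+s\zeta)-\phi(\bar x)-\frac{\gamma sK}2+o(K)\le-\frac{\gamma sK}4 .
$$

Combining this with (15) and (4), we find $\Lambda(\ell_n^0-sT_n)\le\Lambda\ell_n^0-\gamma sK/5$ for large $n$. For small $c_1$, a union bound over $e^{c_1K_n}$ rules completes the proof. $\square$

**Proof of Proposition 1, case (c).** We let $Z$ be uniform on $[0,1]^d$ and put $K_n=n^{d/(2k+d)}$; the proposition is the case $d=1$. The leave-one-out computation in Step 2 is an instance of the cavity method [21].

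Divide the cube into $K=\lceil K_n^{1/d}\rceil^d$ equal cubes. Let $\varphi$ be smooth, with compact support in $(0,1)^d$ and $\int\varphi^2=1$, and let $\varphi_j$ be its copy on cube $j$. For independent uniform signs $\sigma_j$, let $P_\sigma$ be the balanced law with

$$
\eta_0=\eta_\sigma=a(K/n)^{1/2}\sum_j\sigma_j\varphi_j .
$$

For a small constant $a\in(0,1)$, all derivatives of $\eta_\sigma$ of orders $0,\dots,k$ are bounded by one. Also $\|\eta_\sigma\|_\infty\to0$, so $\|\delta\|_\infty\le2\beta$ on the support of the prior.

Put $D(\eta)=n\int\delta^2$. Let $R_l=2^{l-3}a^2K$ for $l\ge1$, and $R_0=R_1$. Partition the support into the $O(\log n)$ sets

$$
A_0=\{D<R_1\},\qquad A_l=\{R_l\le D<2R_l\}\quad(l\ge1),
$$

discarding those of prior mass zero.

*Step 1: the set $A_0$ has small weight.* If $\sigma_j\int\eta\varphi_j\le0$, then cube $j$ contributes at least $a^2$ to $D(\eta)$. So for $\eta\in A_0$, the signs of $\int\eta\varphi_j$ agree with $\sigma_j$ for more than $3K/4$ indices. For fixed $\eta$, the fraction of vectors $\sigma$ with this property is at most $e^{-K/8}$.

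Let $\pi_\sigma=\exp(\Lambda^{A_0}\ell_n^0-\Lambda\ell_n^0)$. For every sample, the average of $\pi_\sigma$ over $\sigma$ is then at most $e^{-K/8}$.

Let $P^\circ$ be the balanced law with nuisance function zero. Since $|dP_\sigma/dP^\circ-1|\le C|\eta_\sigma|$, the likelihood ratio of the sample has second moment at most $e^{Ca^2K}$ under $P^\circ$. By the Cauchy–Schwarz inequality, the expectation over $\sigma$ and a sample from $P_\sigma$ satisfies

$$
E\pi_\sigma\le e^{Ca^2K/2-K/16}\le e^{-K/20}
$$

for small $a$. Hence, except with probability $e^{-K/40}$,

$$
\Lambda^{A_0}\ell_n^0\le\Lambda\ell_n^0-K/40. \tag{19}
$$

*Step 2: the mean effect of a tilt.* Fix $\sigma$ and $l$. Let $p_\eta(y\mid w,z)$ be the conditional probability of the response at $(\theta_0,\eta)$. For $0\le r\le s$, put

$$
f_\eta=\log(p_\eta/p_{\eta_0})-r\tilde g_\eta,\qquad\Psi(r)=\log\int_{A_l}\exp\Big\{\sum_if_\eta(X_i)\Big\}\,d\Pi(\eta).
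$$

Thus $\Psi(r)=\Lambda^{A_l}(\ell_n^0-rT_n)-\ell_n^0(\eta_0)-r\log^2n$. We have $|f_\eta|+|\tilde g_\eta|\le C|\delta(Z)|$ and

$$
f_\eta=\{Y-F(U)\}\delta(Z)-r\tilde g_\eta+O(\delta^2(Z)). \tag{20}
$$

Let $\langle\cdot\rangle_i$ denote averaging over $\eta\in A_l$ with weights proportional to $\exp\{\sum_{i'\ne i}f_\eta(X_{i'})\}\,d\Pi$. These weights are independent of $X_i$. With all functions in the $i$th term evaluated at $X_i$,

$$
-\Psi'(r)=\sum_i\frac{\langle\tilde ge^f\rangle_i}{\langle e^f\rangle_i}
=\sum_i\Big[\langle\tilde g\rangle_i+\langle\tilde gf\rangle_i-\langle\tilde g\rangle_i\langle f\rangle_i+O(\langle|\delta|^3\rangle_i)\Big].
$$

The second equality is Taylor's formula for $t\mapsto\langle\tilde ge^{tf}\rangle_i/\langle e^{tf}\rangle_i$, whose second derivative is a third cumulant.

Integrate the $i$th term over $X_i$. The first term of (20) contributes zero, because $\tilde g_\eta$ does not depend on $Y$. By (5), the result is at least $(2\gamma-Cs-C\beta)\langle D\rangle_i/n$.

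Choose $s\le\min(s_0,1/20)$ with $Cs\le\gamma/2$. Then choose $\beta$ so small that $C\beta\le\gamma/2$ and the first part of (7) holds. The latter is possible because $T_n\ge-C\beta n-\log^2n$. We conclude that

$$
E\Psi(s)-E\Psi(0)\le-\gamma s\inf_{A_l}D. \tag{21}
$$

*Step 3: concentration.* Omitting observation $i$ changes $\Psi(r)$ by $\log\langle e^{f(X_i)}\rangle_i$. This is at most $C\langle|\delta(Z_i)|\rangle_i$ in absolute value, so its second moment given the other observations is at most $CR_l/n$. The Doob martingale of $\Psi(r)$ therefore has bounded increments and total conditional variance at most $CR_l$.

By T3, except with probability $e^{-cK}$, both $\Psi(0)$ and $\Psi(s)$ are within $\gamma sR_l/4$ of their means for every $l$. For $l\ge1$, (21) then gives

$$
\Lambda^{A_l}(\ell_n^0-sT_n)\le\Lambda\ell_n^0-\gamma sR_1/2+s\log^2n .
$$

For $l=0$, (19) and (21) give

$$
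\Lambda^{A_0}(\ell_n^0-sT_n)\le\Lambda\ell_n^0-K/40+\gamma sR_1/2+s\log^2n\le\Lambda\ell_n^0-K/80 .
$$

Now (4) yields (7). The failure probability for each rule is at most $e^{-cK}$, so for small $c_1$ a union bound completes the proof. $\square$

**Proof of Theorem 1.** By Proposition 1, there is a value of $\sigma$ with $P_\sigma\in\mathcal P$ for which (7) holds for the whole list with probability at least $1-1/n$. Lemma 2 gives (9).

If (9) holds and $-\Delta_n<z_{\alpha-1/n}+c\epsilon_n$, then $\tilde P(\theta\le\theta_0)<\alpha$, and so $\theta_0<\tau_{n\alpha}$. The Berry–Esseen theorem for $\Delta_n$ gives the first inequality in (10). The second follows from $\sqrt n\,\epsilon_n\to\infty$. $\square$

**Proof of Theorem 2.** The argument follows the penalized likelihood analysis of [7, 12], with explicit tail bounds. Write $\lambda=\lambda_n$, so that $n\lambda^2=\lambda^{-1/k}=K_n$. Let $\|\cdot\|_n$ be the empirical $L_2$ norm.

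*Step 1: a multiplier bound.* The smoothing spline matrix $H$ has eigenvalues in $[0,1]$ and satisfies

$$
e^THe=\sup_{\delta\in\mathcal H_k}\Big\{2\sum_ie_i\delta(Z_i)-n\|\delta\|_n^2-n\lambda^2J^2(\delta)\Big\}.
$$

For an integer $l\ge1$, cut $[0,1]$ at the multiples of $1/l$ and at the corresponding empirical quantiles of $Z$. Take the pieces closed on the left, with $\{1\}$ as a separate piece. There are at most $2l+1$ pieces. Each has length at most $1/l$ and has at most $n/l$ observations in its interior.

Taylor expansion at the left endpoints approximates $\delta$ within $l^{-k}J(\delta)$ in $\|\cdot\|_n$, by a piecewise polynomial from a space of dimension at most $k(2l+1)$. For $e$ orthogonal to this space, $e^THe\le l^{-2k}\lambda^{-2}e^Te$. So the $j$th largest eigenvalue of $H$ is at most $\min(1,Cj^{-2k}\lambda^{-2})$, and $\operatorname{tr}H\le CK_n$.

Apply T4 conditionally on the $Z_i$, and optimize over scalar multiples of $\delta$. With high probability,

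$$
\Big|\sum_ie_i\delta(Z_i)\Big|\le CK_n\{\|\delta\|_n/\lambda+J(\delta)\}\qquad\text{for all }\delta\in\mathcal H_k. \tag{22}
$$

We use this for $e_i=Y_i-F(U_i)$ and for $e_i=\{W_i-h_0(Z_i)\}\dot F(U_i)$. Both are centered given $Z_i$.

By Hoeffding's inequality, we may also assume that $|S_n|$ and $|\sum_i\{W_i-h_0(Z_i)\}W_i\dot F(U_i)-n\tilde I_0|$ are at most $\sqrt n\log n$. We may further assume that $\|q\|_n^2\ge\iota\|q\|_\infty^2/2$ for all polynomials of degree less than $k$. Taylor's formula then gives $\|\delta\|_\infty\le C\{\|\delta\|_n+J(\delta)\}$.

*Step 2: the maximizer.* Let $|t|\le\lambda$, and suppose the penalized likelihood at $(\theta_0+t,\eta)$ is at least its value at $(\theta_0+t,\eta_0)$. Put $x=\|\delta\|_n/\lambda$ and $y=J(\delta)$. For bounded $u$,

$$
\log(1+e^{u+\delta})-\log(1+e^u)-F(u)\delta\ge\frac{c\delta^2}{1+|\delta|} .
$$

Together with (22) and $J^2(\eta)\ge y^2/2-1$, this gives

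$$
\frac{x^2}{1+\lambda x+y}+y^2\le C(1+x+y).
$$

Hence $y\le C(1+\sqrt x)$ and $x^2\le C(1+x)(1+\lambda x+\sqrt x)$. Since $\lambda\to0$, we conclude that $x+y\le C$. By weak compactness a maximizer $\hat\eta$ exists, and

$$
\|\hat\eta-\eta_0\|_n\le C\lambda,\qquad\|\hat\eta\|_\infty+J(\hat\eta)\le C.
$$

*Step 3: the profile score.* The function $L_n$ is concave, being a partial supremum of a jointly concave function. At $\theta=\theta_0+t$, the smooth function

$$
r\mapsto\ell_n(\theta+r,\hat\eta-rh_0)-K_nJ^2(\hat\eta-rh_0)
$$

lies below $L_n(\theta+r)$ and equals it at $r=0$. So $L_n$ is differentiable at $\theta$, with

$$
L_n'(\theta)=\sum_i\{W_i-h_0(Z_i)\}\{Y_i-F(\theta W_i+\hat\eta(Z_i))\}+2K_n\int\hat\eta^{(k)}h_0^{(k)} .
$$

Expand $F$ around $U_i$. The term linear in $\hat\eta-\eta_0$ is $O(K_n)$ by (22). The quadratic remainder is $O(nt^2+n\|\hat\eta-\eta_0\|_n^2)=O(K_n)$. Therefore

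$$
|L_n'(\theta_0+t)-S_n+n\tilde I_0t|\le CK_n,\qquad|t|\le\lambda .
$$

By concavity, the hypotheses of Lemma 3 hold with $B=S_n-CK_n$. This gives the upper bound on $\tilde P(\theta\le\theta_0)$, and reflection about $\theta_0$ gives the lower bound.

Restricting the penalty to a large ball leaves $L_n$ concave and does not change it for $|t|\le\lambda$. The same argument therefore applies. $\square$

**Proof of Corollary 1.** The lower bound is Theorem 1(a). For the upper bound, note that the event $\{\theta_0\le\tau_{n\alpha}\}$ lies between $\{\tilde P(\theta\le\theta_0)<\alpha\}$ and $\{\tilde P(\theta\le\theta_0)\le\alpha\}$. Apply Theorem 2 and the Berry–Esseen theorem. $\square$

**Proof of Corollary 2.** Let $P_0$ be the balanced law with nuisance function zero and $Z$ uniform on $k$ fixed points. Choose disjoint intervals $Q_1,Q_2,\dots$ that avoid these points, and put $n_0=1$.

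Given $P_{l-1}$ and $n_{l-1}$, use the general form of case (a) with

$$
P_*=P_{l-1},\qquad Q=Q_l,\qquad b=2^{-l},\qquad p=p_l=2^{-l-1}n_{l-1}^{-2}.
$$

As in Theorem 1, there is $c_l>0$ such that for every large $n$, some $P_\sigma$ has $P_\sigma(\theta_0<\tau_{n\alpha})\ge\alpha+c_l\epsilon_n$. Choose such an $n=n_l>n_{l-1}$ with $c_l\epsilon_n\ge b_n\epsilon_n+1/n$, and call the corresponding law $P_l$.

The increments of the nuisance functions have disjoint supports, and their seminorms $J$ sum to at most one. The laws $P_l$ therefore converge in total variation to a balanced law $P$ with $\|\eta_0\|_\infty\le1$ and $J(\eta_0)\le1$. The original $k$ points keep at least half their mass, so $P\in\mathcal P$.

Finally, the laws of samples of size $n_l$ from $P$ and from $P_l$ differ in total variation by at most $n_l\sum_{j>l}p_j\le1/n_l$. $\square$

**Proof of Theorem 3.** Draw a sample from the law $P_\sigma$ of case (a), and form two samples for model (11):

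- the first is the original sample, with $O_i=0$;
- the second has covariate $-W_i$ and offset $O_i=2\theta_0W_i$.

Both have true parameter $(\theta_0,\eta_0)$, least favorable direction zero and information $\tilde I_0$. Their log-likelihoods at $\theta_0+t$ are $\ell_n(\theta_0+t,\eta)$ and $\ell_n(\theta_0-t,\eta)$, and their efficient scores are $S_n$ and $-S_n$.

Let $\tilde P^\pm$ and $\mathcal N^\pm$ be the two posteriors and their normal approximations, as laws of $t=\theta-\theta_0$. Let $\Lambda_t$ be the rule given by the prior $\Pi_{n,\theta_0+t}$. For a constant $\kappa>0$ that depends on the data,

$$
\frac{d\tilde P^+}{d\tilde P^-}(t)=\kappa\exp\{\Lambda_t\ell_n(\theta_0+t,\cdot)-\Lambda_t\ell_n(\theta_0-t,\cdot)\},\qquad\frac{d\mathcal N^+}{d\mathcal N^-}(t)=e^{2tS_n}.
$$

Let $G$ be the set of $t$ with $|t|\le2n^{-1/2}$ for which $\Lambda_t$ satisfies (7). Apply Proposition 1 to each $\Lambda_t$, and then use Fubini's theorem and Markov's inequality. We find $\sigma$ with $P_\sigma\in\mathcal P$ such that, with probability at least $1-8/n$, the set $G$ contains at least half of each of the intervals $\pm n^{-1/2}[1,2]$ in Lebesgue measure.

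Chebyshev's inequality gives $P(|S_n|\le\sqrt n)\ge3/4$. So these two events and $E_n$ hold together with probability at least $2/3$. We work on their intersection, and let $D$ be the larger of the two total variation errors.

Suppose first that $\kappa\ge1$, and put $A=G\cap n^{-1/2}[1,2]$. For $t\in A$, apply (8) to $\Lambda_t$ at $t$ and at $-t$. This gives $d\tilde P^+/d\tilde P^-\ge e^{c_1\epsilon_n}e^{2tS_n}$ on $A$. Since $e^{2tS_n}\le e^4$ there,

$$
\mathcal N^+(A)+D\ge\tilde P^+(A)\ge e^{c_1\epsilon_n}\{\mathcal N^+(A)-e^4D\}.
$$

As $\mathcal N^+(A)$ is bounded away from zero, it follows that $D\ge c\epsilon_n$.

If $\kappa<1$, argue in the same way on $G\cap n^{-1/2}[-2,-1]$, with the two samples interchanged.

Thus $D\ge c\epsilon_n$ with probability at least $2/3$. For one of the two laws, the error is then at least $c\epsilon_n$ with probability at least $1/3$. $\square$

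**Proof of Corollary 3.** The proofs of Lemmas 1–3 do not involve the dimension of $Z$. They use only that $n^a\le K_n\le n^{1-a}$ for some $a>0$. Case (c) of Proposition 1 was proved for general $d$, with $K_n=n^{d/(2k+d)}$.

Hence (9) holds along a sequence of laws in $\mathcal B$ for the priors $\Pi_n$ conditioned on $\{\|\eta\|_\infty\le\beta\}$, with $\epsilon_n=K_n/\sqrt n$. Since $k<d/2$, we now have $\epsilon_n\to\infty$.

Along this sequence $\|\eta_0\|_\infty\to0$, so by hypothesis the conditioning changes the posterior by $o_P(1)$ in total variation. The posterior probability of $\{\theta\le\theta_0\}$ therefore tends to zero in probability, which proves the claim. $\square$
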